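# Four Covariate Levels Separate Time-Varying Effects from Frailty in ODE Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ordinary differential equation (ODE) survival model of Tang, He, Xu and Zhu, a hazard ratio can drift for two reasons. The coefficient may vary with time, or the hazard may depend on its own integral, as it does under unobserved frailty. We determine which sets of covariate values distinguish the two. A design identifies every smooth model with a nonzero initial effect if and only if it has at least four levels or three equally spaced levels. The remaining designs fail even among frailty models with finite mean. With any four levels, a convex program estimates all three unknown functions at the optimal rate $n^{-p/(2p+1)}$ for smoothness $p$, up to logarithms, even when survival curves cross. Every three-level design loses a power of $n$. For all but countably many spacings we find the exact exponent, which can be zero.

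## 1 Introduction

A hazard ratio that drifts toward one has two standard explanations. The effect may be waning, or frail subjects may have been depleted faster in the high-risk group (Hernán, 2010). These are hard to distinguish in practice (Balan and Putter, 2019), and survival curves cannot decide between them without structural assumptions (arXiv:2511.19096; Liu, 2026).

The ODE model of Tang et al. (2023) contains both mechanisms. For a scalar covariate $z$, such as a dose, the cumulative hazard solves

$$\Lambda_z'(t)=\exp\{\gamma(t)+z\eta(t)+g(\Lambda_z(t))\},\qquad \Lambda_z(0)=0. \tag{1}$$

Waning is described by $\eta$ and depletion by $g$. All three functions are unknown, and no covariate is assumed to have a constant effect. We ask which values $z$ must take for $\eta$ to be identified, and how fast it can then be estimated. The answer has three parts.

- First, we characterize the identifying designs. Four levels suffice whatever their spacing, and three suffice exactly when they are equally spaced. For frailty models, McCall (1996) had shown that two values are insufficient and that an unbounded covariate is sufficient.
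- Second, with four levels, not knowing $g$ costs at most a logarithmic factor in the rate of estimation.
- Third, with three levels the cost is always polynomial. It depends on the spacing of the levels and on the initial hazard ratio.

Section 2 sets up the model and reviews earlier work. Section 3 defines the estimator, Section 4 states the theorems, and Section 5 gives an example. Proofs are in the Supplemental Material.

## 2 The ODE Framework with Finitely Many Levels

A *design* is a set of levels $z_1<\dots<z_m$ with $m\ge2$. A *parameter* is a triple $\theta=(\gamma,\eta,g)$ of continuous functions, normalized by $g(0)=0$, for which (1) has a solution $\Lambda_j$ on $[0,\tau]$ at each level $z_j$. Separation of variables shows that this solution is unique and equals

$$\Lambda_j=\Psi(R_j),\qquad R_j(t)=\int_0^t e^{\gamma(s)+z_j\eta(s)}ds,\qquad \Psi^{-1}(y)=\int_0^y e^{-g}.$$

Write $\lambda_j=\Lambda_j'$ and $\mu=\max_j\Lambda_j(\tau)$.

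### 2.1 Frailty models

Suppose that an individual has hazard $Ve^{\gamma(t)+z\eta(t)}$, where $V>0$ is unobserved, independent of the covariate, and has mean one. Then (1) holds with $\Psi(r)=-\log Ee^{-rV}$ and $g=\log\Psi'\circ\Psi^{-1}$. We call such a $\theta$ a *frailty parameter*. Continuity of $g$ at zero is thus the ODE form of the finite-mean condition of Elbers and Ridder (1982).

### 2.2 Observational equivalence

Two parameters are *equivalent* if they give the same $\Lambda_1,\dots,\Lambda_m$ on $[0,\tau]$. A parameter is *identified* if every equivalent one has the same $\gamma$ and $\eta$, and the same $g$ on $[0,\mu]$.

In the ODE form this is a linear problem, because the argument of $g$ is observable. Subtracting log-hazards, and using uniqueness for the converse, gives the following.

**Proposition 1.** *The parameters equivalent to $\theta$ are the triples $(\gamma-a,\eta-b,g+h)$ of continuous functions with $h(0)=0$ and*

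$$h(\Lambda_j(t))=a(t)+b(t)z_j\qquad\text{for all } j\text{ and } t\in[0,\tau]. \tag{2}$$

### 2.3 Related results and their limitations

When the coefficient is known to be constant, a finite frailty mean gives identification (Elbers and Ridder, 1982), and a binary covariate is enough (Kortram et al., 1995). Estimation is slower than root-$n$ (Ishwaran, 1996; Horowitz, 1999).

Tedesco (2026) treats a model for dependent censoring with a similar structure. He reduces identification to an equation of the type $h(\Lambda_1)=h(\Lambda_2)$, iterates it toward the origin, and obtains a convex estimator by inserting estimated survival curves. We use the same linearization and the same plug-in idea. The iteration is unavailable here, because $b(t)$ in (2) is free.

For time-varying coefficients the closest result is that of McCall (1996), quoted above. We know of no positive result for a covariate with finite support. Tang et al. (2023, Remark 8) state identifiability of their general model without proof. Their rate theorem for that model assumes covariates with a density. It also assumes, in condition (C6′), that the scores of $(\gamma,\eta)$ and of $g$ are not collinear, which is the point at issue here.

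## 3 Minimum Distance Estimation

We observe $n$ independent copies of $(\min(T,T_c),\mathbb 1(T\le T_c),Z)$, where $T$ is the event time and $T_c\le\tau$ is the censoring time. Fix $p\ge2$. Let $\|\cdot\|_{C^p}$ be the Hölder norm, where for integer $p$ the derivative of order $p-1$ is required to be Lipschitz. Let $\mathcal B$ be the set of parameters whose three components have $C^p$ norm at most $L$. Put $\ell_n=(\log n/n)^{1/(2p+1)}$.

1. Divide $[0,\tau]$ into $\lceil\tau/\ell_n\rceil$ equal cells. For each level, project the Nelson–Aalen measure onto the piecewise polynomials of degree $\lfloor p\rfloor$. Truncate the result to $[e^{-L'},e^{L'}]$, where $L'=L(2+\max_j|z_j|)$. Call it $\hat\lambda_j$, and set $\hat\Lambda_j(t)=\int_0^t\hat\lambda_j$.
2. Let $\hat\theta_n=(\hat\gamma,\hat\eta,\hat g)$ be a measurable choice that minimizes over $\mathcal B$, to within $\ell_n^p$,
$$Q_n(\theta)=\max_j\sup_{t\le\tau}\big|\log\hat\lambda_j(t)-\gamma(t)-z_j\eta(t)-g(\hat\Lambda_j(t))\big|.$$

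Both $Q_n$ and $\mathcal B$ are convex, and no ODE has to be solved.

## 4 Theoretical Properties

We begin with identification. The regularity assumed in parts (a) and (b) concerns the true parameter only. Its competitors need only be continuous.

**Theorem 1** (Identifying designs).

*(a) If $m\ge4$, every parameter with $\eta(0)\neq0$ and $\eta(t)-\eta(0)=O(t)$ is identified.*

*(b) If $m=3$ and the levels are equally spaced, every parameter with $\eta(0)\ne0$ and $\gamma,\eta\in C^\infty[0,\tau]$ is identified.*

*(c) For every other design and every integer $p$, there are equivalent frailty parameters $\theta$ and $\tilde\theta$ with $\tilde\eta\neq\eta$ and $\tilde\eta(0)=\eta(0)\ne0$. Here $\gamma$ and $\eta$ are real-analytic, and all six functions have $p$ continuous derivatives.*

Part (a) identifies $\eta$ from any covariate with at least four support points, bounded or not. It allows $\eta$ to change sign any number of times.

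The results on rates use three conditions.

**(C1)** $T$ and $T_c$ are independent given $Z$. The law of $(Z,T_c)$ is fixed, and $P(Z=z_j,T_c=\tau)\ge\delta_0>0$ for each $j$.

**(C2)** The parameter lies in $\Theta=\{\theta\in\mathcal B:|\eta(0)|\ge\eta_*\}$, where $\eta_*>0$.

**(C3)** $L$ exceeds a constant determined by $p$, $\tau$, $\eta_*$ and the design.

Condition (C3) is used only for lower bounds. Let $\Theta^+=\{\theta\in\Theta:\eta\ge0\}$, and define

$$d^2(\hat\theta,\theta)=\|\hat\gamma-\gamma\|_2^2+\|\hat\eta-\eta\|_2^2+\|\hat g-g\|^2_{L^2[0,\mu]},\qquad \mathcal R_n=\inf_{\tilde\eta}\sup_{\theta\in\Theta^+}\big(E_\theta\|\tilde\eta-\eta\|_2^2\big)^{1/2}.$$

The infimum is over all estimators, and $\|\cdot\|_2$ is the norm of $L^2[0,\tau]$.

**Theorem 2** (Rate with four or more levels). *Under (C1)–(C3), if $m\ge4$, then for large $n$*

$$c\,n^{-p/(2p+1)}\le\mathcal R_n\le\sup_{\theta\in\Theta}\big(E_\theta\, d^2(\hat\theta_n,\theta)\big)^{1/2}\le C\Big(\frac{\log n}{n}\Big)^{p/(2p+1)}\log^3n .$$

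The number four arises from squaring (2). The values $h(\Lambda_j(t))^2$ are quadratic in $z_j$, so their third divided difference vanishes. This is a linear equation for the *nonnegative* function $h^2$, and it leads to a weighted $L^2$ estimate in the manner of Carleman's method.

For three levels, set

$$B=\frac{z_3-z_2}{z_2-z_1},\qquad A=1+B,\qquad \sigma=\frac{x_*}{\eta_*(z_2-z_1)},$$

where $x_*$ is the positive solution of $Ae^{-Bx}+Be^{-Ax}=1$.

**Theorem 3** (Rate with three levels). *Suppose that $m=3$ and (C1)–(C3) hold.*

*(a) $\sup_{\theta\in\Theta^+}(E_\theta\, d^2(\hat\theta_n,\theta))^{1/2}\le C(\log n/n)^{(p-\sigma)_+/(2p+1)}$.*

*(b) If $B$ is irrational, or has an even numerator in lowest terms, then*
$$\mathcal R_n=n^{-(p-\sigma)_+/(2p+1)+o(1)}.$$

*(c) For every $B$ there is $\nu>0$ such that $\mathcal R_n\ge n^{-p/(2p+1)+\nu}$ for large $n$.*

Thus three equally spaced levels identify smooth models, but they are still polynomially worse than any four levels.

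**Remark 1.** Theorem 1(a) and the upper bound in Theorem 2 also hold for three binary covariates, $z\in\{0,1\}^3$. Here each of the three coefficients must satisfy the conditions placed on $\eta$ and must not change sign. Section S5 gives the changes to the proof.

## 5 An Example

Take the doses $0,1,3$ and the exponential Cox model $\Lambda_z(t)=e^{z\eta_0}t$ with $\eta_0>0$. Let

$$H(y)=y^{\log2/\eta_0}\cos(\pi\log y/\eta_0).$$

Since $(-2)^z=1-3z$ at these three doses, $H(\Lambda_z(t))=(1-3z)H(t)$. By Proposition 1, for every $\delta$ the Cox model is equivalent to

$$\tilde\gamma=-\delta H,\qquad \tilde\eta=\eta_0+3\delta H,\qquad \tilde g=\delta H.$$

If $e^{\eta_0}<2^{1/3}\approx1.26$, these functions have three continuous derivatives.

For this design $\sigma=\log2/\eta_*$. With $p=3$, Theorems 2 and 3 give the following minimax exponents.

| Initial hazard ratio $e^{\eta_*}$ per unit dose | Doses $0,1,3$ | Any fourth dose added |
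|---|---|---|
| $4$ | $5/14$ | $3/7$ |
| $2$ | $2/7$ | $3/7$ |
| $\sqrt2$ | $1/7$ | $3/7$ |
| in $(1,2^{1/3}]$ | $0$ | $3/7$ |

## 6 Discussion

Under a log-linear dose response, four dose levels separate a time-varying effect from an arbitrary finite-mean frailty, with essentially no loss in rate. Neither repeated events nor a covariate with a known constant effect is needed. Log-linearity is essential, since unrestricted level effects would absorb any $g$.

Several questions remain open. The bounds in Theorem 2 differ by a logarithmic factor. For rational $B$ with odd numerator, including equal spacing, Theorem 3 bounds the exponent without determining it. The minimax lower bounds concern the ODE class, and the frailty subclass may allow faster rates. Finally, we have not treated $\eta(0)=0$, adaptation to $p$ and $L$, or finite-sample performance.

---

# Supplemental Material

The constants $c,C>0$, and those implied by $\lesssim$, may change from line to line. They never depend on $n$, and in upper bounds they are uniform over the parameter class. For $m\ge3$, define $A$ and $B$ from the first three levels as in Section 4. The contrast

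$$f(z_3)-Af(z_2)+Bf(z_1) \tag{S1}$$

is a positive multiple of the second divided difference. It vanishes exactly when $f$ is affine on these levels. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$.

## S1 Lemmas

**Lemma 1** (Error equation). *Under (C1) and (C2), with probability at least $1-C/n$, the functions $h=\hat g-g$, $a=\gamma-\hat\gamma$ and $b=\eta-\hat\eta$ satisfy*

$$\max_j\sup_{t\le\tau}|h(\Lambda_j(t))-a(t)-b(t)z_j|\lesssim\ell_n^p. \tag{S2}$$

*Proof.* Differentiating (1) shows that $\lambda_j$ is bounded in $C^p$, so the projection has bias $O(\ell_n^p)$. Use an orthonormal polynomial basis on each cell. Its elements are $O(\ell_n^{-1/2})$.

Except on an event of exponentially small probability, at least $cn$ subjects of each level are at risk at $\tau$. The error in each basis coefficient is then the terminal value of a counting-process martingale, stopped when the risk set falls below $cn$. Its jumps are at most $J=C\ell_n^{-1/2}/n$ and its predictable variation is at most $v=C/n$. Such a martingale exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Jx)\}$ (van de Geer, 1995, Lemma 2.1).

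Take $x$ to be a large multiple of $(\log n/n)^{1/2}$ and apply a union bound. This gives $\|\hat\lambda_j-\lambda_j\|_\infty\lesssim\ell_n^p$ with the stated probability. Hence $Q_n(\theta)$ and $Q_n(\hat\theta_n)$ are $O(\ell_n^p)$. Subtracting the two residuals and using that $h$ is Lipschitz gives (S2). ∎

**Lemma 2** (Behavior near the origin). *Let $m\ge3$, $\theta\in\Theta$, $h(0)=0$ and $\|h\|_{C^p}\le2L$. Then (S2) implies $|h(y)|\lesssim(\ell_n+y)^p$.*

*Proof.* The function $e=h(\Lambda_3)-Ah(\Lambda_2)+Bh(\Lambda_1)$ is bounded in $C^p$ and is $O(\ell_n^p)$. Its Taylor polynomial at zero is therefore $O(\ell_n^p)$ on $[0,\ell_n]$. It follows that $|e^{(i)}(0)|\lesssim\ell_n^{p-i}$ for integers $i<p$. By the chain rule, for $i\ge1$,

$$e^{(i)}(0)=h^{(i)}(0)\{\lambda_3(0)^i-A\lambda_2(0)^i+B\lambda_1(0)^i\}+O\Big(\sum_{1\le l<i}|h^{(l)}(0)|\Big).$$

The factor in braces is (S1) applied to $e^{i(\gamma(0)+z\eta(0))}$, whose second derivative in $z$ is at least $c$. Induction gives $|h^{(i)}(0)|\lesssim\ell_n^{p-i}$, and Taylor's formula completes the proof. ∎

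**Lemma 3** (Stability with four levels). *Let $m\ge4$. Let $\gamma,\eta$ be continuous and bounded by $L$, with $|\eta(0)|\ge\eta_*$ and $|\eta(t)-\eta(0)|\le Lt$. Suppose that continuous functions $k,a,b$ satisfy*

$$|k(R_j(t))-a(t)-b(t)z_j|\le\varepsilon\ \text{ for all } j,t,\qquad |k|\le\varepsilon_0\ \text{ on }[0,e^{-N}].$$

*If $N\ge C$, then*
$$\|k\|_{L^2[0,\max_jR_j(\tau)]}+\|a\|_2+\|b\|_2\lesssim\varepsilon_0+N^3\varepsilon .$$

*Proof.* Reflecting the design, we may assume $\eta(0)>0$. After the bi-Lipschitz time change $t\mapsto\int_0^te^\gamma$, we may assume $\gamma=0$. Put

$$K(u)=k(e^u),\qquad u_j(v)=\log R_j(e^v),\qquad x_j=z_j\eta(0),\qquad \bar x=1+\max_j|x_j|.$$

Then $u_j(v)=v+x_j+O(e^v)$ and $u_j'(v)=1+O(e^v)$. The inverse functions satisfy

$$v_j(u)=u-x_j+O(e^u),\qquad v_j'(u)=1+O(e^u). \tag{S3}$$

We work below a sufficiently negative constant $s_0$, where these remainders are small. Define $M(s)^2=\sup_{x\le s}\int_{x-1}^xK^2$, which is finite.

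*Step 1: a crude growth bound.* By (S1), $|K(u_3)|\lesssim|K(u_1)|+|K(u_2)|+\varepsilon$. Also $u_1,u_2\le u_3-c$. Changing variables gives $M(s)\lesssim M(s-c)+\varepsilon$. A bounded number of iterations yields

$$M(s+2\bar x)\lesssim M(s)+\varepsilon\qquad\text{uniformly in } s\le s_0-2\bar x. \tag{S4}$$

*Step 2: the equation for the square.* Let $\sum_{j\le4}\kappa_jf(x_j)$ be six times the third divided difference of $f$ at $x_1,\dots,x_4$. It equals $\int Gf'''$, where the quadratic B-spline $G$ is a continuous probability density supported on $[x_1,x_4]$ (Curry and Schoenberg, 1966). Since $(a+bz_j)^2$ is quadratic in $x_j$,

$$\Big|\sum_{j\le4}\kappa_jK(u_j(v))^2\Big|\lesssim\varepsilon\Big(\sum_{j\le4}|K(u_j(v))|+\varepsilon\Big). \tag{S5}$$

For $-N-\bar x\le s\le s_0-\bar x$, take the weight

$$w(v)=\tfrac12(s-v)_+^2\,\chi(v/N).$$

Then $w'''=-\delta_s+r$, where $\delta_s$ is a point mass and $r$ is $O(1/N)$ and supported in $[-3N,-2N]$. Consequently

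$$\sum_{j\le4}\kappa_jw(u-x_j)=G(u-s)-(G*r)(u).$$

Multiply (S5) by $|w|$, integrate, and substitute $u=u_j(v)$ in the $j$th term. The weight is $O(N^2)$ on an interval of length $O(N)$, so

$$\Big|\int K(u)^2\sum_{j\le4}\kappa_jw(v_j(u))v_j'(u)\,du\Big|\lesssim N^3\varepsilon\{M(s+\bar x)+\varepsilon\}.$$

By (S3),

$$|w(v_j(u))v_j'(u)-w(u-x_j)|\lesssim e^u(1+|s-u|)^2\,\mathbb 1(u\le s+\bar x).$$

The function $G*r$ has bounded $L^1$ norm and is supported where $|K|\le\varepsilon_0$. Combining these facts,

$$\int K(u)^2G(u-s)\,du\lesssim e^sM(s+\bar x)^2+\varepsilon_0^2+N^3\varepsilon\{M(s+\bar x)+\varepsilon\}. \tag{S6}$$

*Step 3: absorption.* Let $x\le s_1\le s_0-2\bar x$. Integrate (S6) over those $s\in[x-1-\bar x,x+\bar x]$ with $s\ge-N-\bar x$. Since $G$ is a probability density, the left side dominates the integral of $K^2$ over $[x-1,x]\cap[-N,\infty)$. Below $-N$ we have $|K|\le\varepsilon_0$. Taking the supremum over $x$ and using (S4),

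$$M(s_1)^2\le Ce^{s_1}M(s_1)^2+C\varepsilon_0^2+CN^3\varepsilon\{M(s_1)+\varepsilon\},$$

with $C$ independent of $s_1$. Fix $s_1$ so that $Ce^{s_1}\le1/2$. Then $M(s_1)\lesssim\varepsilon_0+N^3\varepsilon$. Writing $J(y)=\|k\|_{L^2[0,y]}$, we obtain the same bound for $J(e^{s_1})$.

*Step 4: propagation through crossings.* Let $R_{(1)}\le\dots\le R_{(m)}$ be the ordered values of the $R_j$. At every time up to $t$, at least two of the $R_j$ lie in $[0,R_{(2)}(t)]$. Two values determine an affine function, and the $R_j$ are bi-Lipschitz. Hence

$$\|a\|_{L^2[0,t]}+\|b\|_{L^2[0,t]}+J(R_{(m)}(t))\lesssim J(R_{(2)}(t))+\varepsilon. \tag{S7}$$

Define $t_1$ by $R_{(2)}(t_1)=e^{s_1}$. For $t\ge t_1$, the function $z\mapsto\int_0^te^{z\eta}$ has second derivative $\int_0^t\eta^2e^{z\eta}\ge c$. So any three of the $R_j(t)$ have range bounded below by a positive constant. Since $m\ge4$, this gives $R_{(m)}(t)\ge R_{(2)}(t)+c$.

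Each application of (S7) therefore extends the controlled interval by a fixed length. After a bounded number of applications we reach $t=\tau$. ∎

For the next lemma let $D(x)=1-Ae^{-Bx}+Be^{-Ax}$. Given $\eta_0>0$, write

$$\rho_j=e^{-\eta_0(z_3-z_j)},\qquad s=\frac{x}{\eta_0(z_2-z_1)},\qquad\text{so that}\quad D(x)=1-A\rho_2^s+B\rho_1^s. \tag{S8}$$

**Lemma 4** (Characteristic roots). *(i) If $1/B$ is not an integer, $D$ has a zero with positive real part. (ii) Under the hypothesis of Theorem 3(b), $D$ has zeros with real parts arbitrarily close to $x_*$.*

*Proof.* (i) For $\operatorname{Re}x\ge0$, the number $A-Be^{-x}$ is bounded and has real part at least one. Hence

$$x\mapsto B^{-1}\{2\pi i+\operatorname{Log}(A-Be^{-x})\}$$

maps the closed right half-plane continuously into a bounded subset of itself. Brouwer's theorem gives a fixed point $x$, and $D(x)=0$. If $\operatorname{Re}x=0$, then $|A-Be^{-x}|=1$. This forces $e^{-x}=1$ and $x=2\pi i/B$, so $1/B$ is an integer.

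(ii) For odd $l$,
$$D(x+i\pi l)=1-e^{-i\pi lB}(Ae^{-Bx}+Be^{-Ax}).$$
The hypothesis provides odd integers $l$ along which $e^{-i\pi lB}\to1$. Apply Hurwitz's theorem at $x_*$. ∎

For lower bounds we perturb a fixed $\theta\in\mathcal B$. Given $h$ with $h(0)=0$, let $a+bz$ be the affine function with values $h(\Lambda_1)$ and $h(\Lambda_2)$ at $z_1$ and $z_2$. Put

$$\theta^h=(\gamma-a,\eta-b,g+h),\qquad e_j[h]=h(\Lambda_j)-a-bz_j.$$

Let $P_h$ be the law of the sample under $\theta^h$.

**Lemma 5** (Divergence). *If $h(0)=f(0)=0$ and $\|h\|_{C^p},\|h+f\|_{C^p}\le1$, then*

$$\mathrm{KL}(P_h,P_{h+f})\lesssim n\max_j\big\{\|e_j[f]\|_2^2+\|f'\|_\infty^2\|e_j[h]\|_2^2\big\}.$$

*Proof.* Let $\xi=\log\lambda_j^{h+f}-\log\lambda_j^h$. From (1),

$$\xi=e_j[f]+\{f(\Lambda_j^h)-f(\Lambda_j)\}+\{(g+h+f)(\Lambda_j^{h+f})-(g+h+f)(\Lambda_j^h)\}.$$

The last term is $O(\int_0^t|\xi|)$. Gronwall's inequality gives

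$$\|\xi\|_2\lesssim\|e_j[f]\|_2+\|f'\|_\infty\|\Lambda_j^h-\Lambda_j\|_\infty.$$

The same bound for the pair $(0,h)$ gives $\|\Lambda_j^h-\Lambda_j\|_\infty\lesssim\|e_j[h]\|_2$.

The divergence between censored observations with hazards $\lambda$ and $\tilde\lambda$ is at most $\int_0^\tau\{\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\}$. This is $O(\|\xi\|_2^2)$ because the log-hazards are bounded. ∎

**Lemma 6** (Realization by frailties). *Let $0<\epsilon<\pi/6$ and $\Sigma=\{r\ne0:|\arg r|<\pi/2+\epsilon\}$. Let $k$ be holomorphic on $\Sigma$ and real on $(0,\infty)$, with $|k(r)|\lesssim\min(1,|r|^\alpha)$ for some $\alpha>0$. Put $F(r)=\int_0^re^{\delta k}$.*

*There is a function $\tilde\Psi$ such that, for small $\delta>0$, each of $\tilde\Psi$ and $\Psi=\tilde\Psi\circ F$ has the form $-\log Ee^{-rV}$ with $V>0$ and $EV=1$. The functions $k$, $\Psi'$ and $\tilde\Psi'$ have $p$ continuous derivatives on $[0,\infty)$ for every integer $p<\alpha$.*

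*Proof.* Let $\varrho(x)=c_0\min(x^\alpha,x^{-1/2})$, and define

$$\tilde\Psi(0)=0,\qquad \tilde\Psi'(r)=\int_0^\infty\frac{\varrho(x)}{x+r}\,dx,$$

with $c_0$ chosen so that $\tilde\Psi'(0)=1$. Then $\tilde\Psi'$ is the Laplace transform of $\hat\varrho(v)=\int_0^\infty e^{-vx}\varrho(x)\,dx$. For $|\arg r|\le5\pi/6$,

$$|\tilde\Psi'(r)|+|r\tilde\Psi''(r)|\lesssim\min(1,|r|^{-1/2}).$$

On $\Sigma$ we have $|F(r)-r|\lesssim\delta|r|\min(1,|r|^\alpha)$. Therefore the difference

$$\Phi=\Psi'-\tilde\Psi'=\tilde\Psi'(F)e^{\delta k}-\tilde\Psi'$$

satisfies $|\Phi(r)|\lesssim\delta\varrho(|r|)$ on $\Sigma$.

Let $\Gamma$ consist of the rays $\arg\zeta=\pm(\pi+\epsilon)/2$, oriented upward. For $r>0$, Cauchy's formula and Fubini's theorem give

$$\Phi(r)=\frac1{2\pi i}\int_\Gamma\frac{\Phi(\zeta)}{r-\zeta}\,d\zeta=\int_0^\infty e^{-rv}\varphi(v)\,dv,\qquad \varphi(v)=\frac1{2\pi i}\int_\Gamma e^{\zeta v}\Phi(\zeta)\,d\zeta.$$

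The function $\varphi$ is real, and

$$|\varphi(v)|\lesssim\delta\int_0^\infty e^{-vx\sin(\epsilon/2)}\varrho(x)\,dx\lesssim\delta\hat\varrho(v).$$

The last step uses $\varrho(tx)\le t^\alpha\varrho(x)$ for $t\ge1$. So for small $\delta$, $\Psi'$ is the Laplace transform of the nonnegative function $\hat\varrho+\varphi$.

A function that vanishes at zero and has a completely monotone derivative equals $-\log Ee^{-rV}$ for some $V\ge0$ (Feller, 1971, Section XIII.7). Both $\Psi$ and $\tilde\Psi$ have slope one at zero and tend to infinity, so $EV=1$ and $V>0$. The smoothness follows from Cauchy's estimates for $k$ and from $\int_0^\infty\varrho(x)x^{-1-p}dx<\infty$. ∎

## S2 Proof of Theorem 1

In parts (a) and (b), let $h$ solve (2) and put $k=h\circ\Psi$. We must show that $k=0$.

**Part (a).** Apply Lemma 3 with $\varepsilon=0$ and let $N\to\infty$. Since $k$ is continuous and $k(0)=0$, we may let $\varepsilon_0\to0$. ∎

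**Part (b).** We first show that $k$ vanishes near zero, using Holmgren's duality method. Assume $\eta(0)>0$ and put $d=\eta(0)(z_2-z_1)$. Let

$$K(u)=k(e^u),\qquad \psi_i(u)=\log R_3(R_{3-i}^{-1}(e^u)),\quad i=1,2.$$

The function $\psi_i(u)-u-id$ is a smooth function of $e^u$ that vanishes at zero. It is therefore $O(e^u)$, together with all its derivatives. Fix $u_0<0$ such that $\psi_i$ is defined and $\psi_i(u)\ge u+d/2$ for $u\le u_0$.

For $w$ supported in $(-\infty,u_0)$, define

$$Tw=2(w\circ\psi_1)\psi_1'-(w\circ\psi_2)\psi_2',\qquad T_0w=2w(\cdot+d)-w(\cdot+2d),$$

with $Tw=0$ above $u_0$. Equation (2) reads $K=2K\circ\psi_1^{-1}-K\circ\psi_2^{-1}$. Hence

$$\int K\,(w-Tw)=0\qquad\text{for compactly supported } w. \tag{S9}$$

Fix $f\in C_c^\infty(-\infty,u_0)$, and let $w=\sum_{l\ge0}T^lf$. The sum is locally finite, and $w-Tw=f$. Let $\mathcal W_M$ be the class of functions whose derivatives of every order $l\ge0$ are $O(e^{M|u|})$ as $u\to-\infty$. With $W_l(u)=\sup_{v\ge u}|w^{(l)}(v)|$, differentiation gives

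$$|w^{(l)}(u)|\le(3+o(1))W_l(u+d/2)+O\Big(1+\sum_{l'<l}W_{l'}(u)\Big).$$

By induction on $l$, we get $w\in\mathcal W_M$ whenever $3e^{-Md/2}<1$. Choose such an $M$ that is not an integer.

We now improve this bound. Put $\nabla w=w-w(\cdot+d)$, so that

$$\nabla^2w=f+(T-T_0)w.$$

If $w\in\mathcal W_M$, the right side lies in $\mathcal W_{M-1}$. If also $M>1$, summing twice along $u+d\mathbb N$ gives $w\in\mathcal W_{M-1}$. After finitely many repetitions $0<M<1$. Then $\nabla^2w$ and its derivative decay exponentially, and summation gives

$$\nabla w=O(1),\qquad |w|+|w'|=O(|u|).$$

Let $\chi_N(u)=\chi(u/N)$ with $N$ large. Then $(I-T)(\chi_Nw)-f$ equals

$$2(\chi_N-\chi_N\circ\psi_1)(w\circ\psi_1)\psi_1'-(\chi_N-\chi_N\circ\psi_2)(w\circ\psi_2)\psi_2'.$$

This function is supported in $[-3N-C,-2N]$. Taylor expansion shows that it equals $-2d\chi_N'(u)\nabla w(u+d)+O(1/N)$, which is $O(1/N)$. By (S9),

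$$\Big|\int Kf\Big|\lesssim\sup_{u\le-2N}|K(u)|\to0.$$

So $k$ vanishes near zero.

To continue, let $\bar R=\max(R_1,R_3)$. Strict convexity in $z$ gives $R_2<\bar R$ for $t>0$. Suppose that $k$ vanishes on $[0,\bar R(t^*)]$ for some $0<t^*<\tau$. For some $t'>t^*$ we then have $k(R_2)=0$ on $[0,t']$, and hence $k(R_1)=-k(R_3)$ there.

Suppose that $|k|$ has a positive maximum on $[0,\bar R(t')]$, and let $\bar R(t)$ be its smallest maximizer. Both $R_1(t)$ and $R_3(t)$ are maximizers, so they coincide. Then $k(\bar R(t))=-k(\bar R(t))$, a contradiction. The interval on which $k$ vanishes therefore extends to $\bar R(\tau)$. ∎

**Part (c).** Every two-level design is contained in an unequally spaced three-level design. So let $m=3$ and, after a reflection, $B>1$. Take a zero $x$ from Lemma 4(i). Choose $\eta_0$ so small that $\alpha=\operatorname{Re}s>p$ in (S8). Set

$$\eta(t)=\eta_0+\frac{2\log(1+t)}{z_3-z_1},\qquad\gamma=-z_3\eta.$$

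Then $R_3(r)=r$. For $j=1,2$, with $\beta_1=1$ and $\beta_2=(B-1)/(B+1)$,

$$R_j(r)=\rho_j\frac{1-(1+r)^{-\beta_j}}{\beta_j}=\rho_j\int\frac{ry}{r+y}\,dm_j(y).$$

Here $m_1$ is the point mass at one, and $m_2$ has density $(\pi\beta_2)^{-1}\sin(\pi\beta_2)(y-1)^{-\beta_2}y^{-2}$ on $(1,\infty)$. Each $m_j$ is a probability measure with mean $1/\beta_j$.

Choose $\epsilon<\pi/6$ with $\cos\epsilon>\rho_2$, and let $\Sigma$ be the sector in Lemma 6. For $r\in\Sigma$, the argument of $ry/(r+y)$ lies between $0$ and $\arg r$. Also $|r+y|\ge\max(|r|,y)\cos\epsilon$. Hence

$$R_j(\Sigma)\subset\Sigma,\qquad|R_j(r)|\le\frac{\rho_2}{\cos\epsilon}\min(|r|,1/\beta_j),\qquad j=1,2. \tag{S10}$$

On the bounded holomorphic functions of a small disc around zero, consider the operator

$$Uf=A(R_2/r)^s\,f\circ R_2-B(R_1/r)^s\,f\circ R_1.$$

It is compact, because $R_1$ and $R_2$ map the disc into a smaller concentric disc. By (S8), $(Uf)(0)=f(0)$, so $I-U$ is not surjective. The Fredholm alternative gives $f\ne0$ with $Uf=f$. Thus $k(r)=r^sf(r)$ satisfies

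$$k=A\,k\circ R_2-B\,k\circ R_1 \tag{S11}$$

near zero in $\Sigma$.

By (S10), finitely many applications of (S11) extend $k$ to a bounded holomorphic solution on all of $\Sigma$. At least one of $k(r)+\overline{k(\bar r)}$ and $i\{k(r)-\overline{k(\bar r)}\}$ is nonzero. Replacing $k$ by it, we may assume that $k$ is real on $(0,\infty)$. Then Lemma 6 applies.

By (S11), $k(R_j(t))=a(t)+b(t)z_j$ for some functions $a$ and $b$, with $b(0)=0$. Let $\theta$ be the frailty parameter given by $(\gamma,\eta,\Psi)$. Let $\tilde\theta$ be the one given by $(\gamma+\delta a,\eta+\delta b,\tilde\Psi)$. Then

$$\tilde R_j(t)=\int_0^tR_j'\,e^{\delta k(R_j)}=F(R_j(t)).$$

So $\tilde\Psi(\tilde R_j)=\Psi(R_j)$, and the two parameters are equivalent.

If $b$ vanished on $[0,\tau]$, then $k=k\circ R_2$ there. Iterating toward zero would give $k=0$ on $(0,\tau]$, and hence on $\Sigma$, which is false. So $\tilde\eta\ne\eta$. The smoothness claims follow from Lemma 6. ∎

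## S3 Proof of Theorem 2

*Upper bound.* Work on the event of Lemma 1, and put $k=(\hat g-g)\circ\Psi$. The map $\Psi$ is bi-Lipschitz, uniformly over $\Theta$. By Lemma 2, the hypotheses of Lemma 3 hold with $e^{-N}=\ell_n$ and $\varepsilon,\varepsilon_0\lesssim\ell_n^p$. Hence $d(\hat\theta_n,\theta)\lesssim\ell_n^p\log^3n$. The loss is bounded, so the complementary event contributes $O(1/n)$ to $E_\theta\, d^2$.

*Lower bound.* In this and the remaining lower bounds, $\ell=n^{-1/(2p+1)}$ and $\delta>0$ is a small constant. Perturbations are multiplied by a fixed smooth cutoff that equals one on $[0,\mu]$ and vanishes beyond $\mu+1$. This changes none of $a$, $b$ and $e_j$. Let $\chi_0$ be smooth, zero on $[0,1/2]$ and one on $[1,\infty)$.

Take $\theta=(0,\eta_*,0)$, so that $\Lambda_j(t)=e^{z_j\eta_*}t$, and let

$$h(y)=\delta\ell^p\chi_0(y/\ell)\log(y/\ell).$$

This is a localized form of the power transformation of Ridder (1990); compare Ishwaran (1996). We have

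$$|h^{(i)}(y)|\lesssim\delta y^{p-i},\qquad 0\le i\le\lceil p\rceil. \tag{S12}$$

Therefore $\|h\|_{C^p}\lesssim\delta$. Since also $b(0)=0$, the parameter $\theta^h$ lies in $\Theta^+$.

The residuals $e_j[h]$ are $O(\delta\ell^p)$ and vanish for $t\ge C\ell$. Lemma 5 gives $\mathrm{KL}(P_0,P_h)\lesssim\delta^2n\ell^{2p+1}=\delta^2$. On the other hand, $b(t)=\delta\eta_*\ell^p$ for $t\ge C\ell$. Le Cam's two-point method gives $\mathcal R_n\gtrsim\ell^p$. ∎

## S4 Proof of Theorem 3

**Part (a).** The claim is trivial if $\sigma\ge p$, so let $\sigma<p$. Use (S8) with $\eta_0=\eta_*$, so that $A\rho_2^\sigma+B\rho_1^\sigma=1$. For $\theta\in\Theta^+$ and $j=1,2$, the maps $\phi_j=R_j\circ R_3^{-1}$ satisfy

$$c_1r\le\phi_j(r)\le c_2r,\qquad\phi_j(r)\le\rho_jr(1+Cr),$$

with constants $0<c_1<c_2<1$. On the event of Lemma 1, the function $k=(\hat g-g)\circ\Psi$ satisfies

$$|k|\le A|k\circ\phi_2|+B|k\circ\phi_1|+C\ell_n^p.$$

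Let $q_i$ be the supremum of $|k(r)|/r^\sigma$ over $c_1\ell_n\le r\le\min\{c_2^{-i}\ell_n,R_3(\tau)\}$. Lemma 2 gives $q_0\lesssim\ell_n^{p-\sigma}$. As long as $c_2^{-i}\ell_n\le R_3(\tau)$,

$$q_{i+1}\le(1+Cc_2^{-i}\ell_n)^\sigma q_i+Cc_2^{i\sigma}\ell_n^{p-\sigma}.$$

The product of the leading factors is bounded, and the additive terms form a geometric series. Hence $\|k\|_\infty\lesssim\ell_n^{p-\sigma}$. By (S2), the same bound holds for $a$ and $b$. The complementary event is handled as in Section S3. ∎

**Part (b).** Take $\theta=(0,\eta_*,0)$. Let $s$ correspond through (S8), with $\eta_0=\eta_*$, to a zero of $D$, and suppose $\alpha=\operatorname{Re}s>0$. Set

$$h(y)=\delta\ell^{(p-\alpha)_+}\chi_0(y/\ell)\operatorname{Re}y^s.$$

Then (S12) holds, and $\theta^h\in\Theta^+$. By (S8), $e_3[h]$ vanishes for $t\ge C\ell$. It is $O(\delta\ell^p)$ elsewhere, so $\mathrm{KL}(P_0,P_h)\lesssim\delta^2$. For $t\ge C\ell$,

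$$b(t)=\frac{\delta\ell^{(p-\alpha)_+}}{z_2-z_1}\operatorname{Re}\{(e^{sz_2\eta_*}-e^{sz_1\eta_*})t^s\}.$$

The two exponentials have different moduli, so $\|b\|_2\gtrsim\ell^{(p-\alpha)_+}$. The two-point method gives

$$\mathcal R_n\ge c(s)\,n^{-(p-\alpha)_+/(2p+1)}. \tag{S13}$$

By Lemma 4(ii), $\alpha$ can be taken arbitrarily close to $\sigma$. Together with part (a), this proves the claim. ∎

**Part (c).** If $1/B$ is not an integer, combine (S13) with Lemma 4(i). Suppose now that $1/B$ is an integer. We use a nonconstant coefficient, under which narrow perturbations are amplified.

*The base parameter.* Choose $\eta_0\ge\eta_*$ so large that $A\rho_2+B\rho_1<1$. Note that $\rho_1=\rho_2^{1+1/B}$ is an integer power of $\rho_2$. Let $\zeta(z)$ be affine with $\zeta(z_3)=1$ and $\zeta(z_2)=\rho_2$. Strict convexity of the exponential gives $\zeta_1:=\zeta(z_1)<\rho_1$.

Take $g(y)=-y$ on $[0,\tau+1]$, smoothly cut off beyond it, and

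$$\gamma(t)+z\eta(t)=\eta_0(z-z_3)+t\zeta(z).$$

By (C3), this parameter and its small perturbations with $b(0)=0$ lie in $\Theta^+$. Solving (1) gives $\Lambda_3(t)=t$, $\Lambda_2(t)=\rho_2t$ and $\Lambda_1=\phi$, where

$$\phi(t)=\log\Big(1+\rho_1\int_0^te^{\zeta_1v}dv\Big)=\rho_1t-\tfrac12\rho_1(\rho_1-\zeta_1)t^2+O(t^3).$$

Moreover $0<\phi'\le\rho_1$. With $Sh(y)=Ah(\rho_2y)-Bh(\phi(y))$, we have $e_3[h]=h-Sh$.

*The perturbations.* Let $\varphi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. For integers $2\le i\le\tau/\ell$ and binary vectors $\omega$, put

$$f_i(y)=\delta\ell^p\varphi(y/\ell-i),\qquad h_i=\sum_{l\ge0}S^lf_i,\qquad h_\omega=\sum_i\omega_ih_i.$$

These sums are finite on $[0,\tau+1]$ and vanish near zero. They satisfy $h_\omega=\sum_i\omega_if_i+Sh_\omega$.

Differentiate this identity $l\ge1$ times. On the right, the terms containing $h_\omega^{(l)}$ have total absolute weight at most $A\rho_2+B\rho_1<1$. Induction on $l$ gives $\|h_\omega^{(l)}\|_\infty\lesssim\delta\ell^{p-l}$ for $1\le l\le\lceil p\rceil$. By interpolation $\|h_\omega\|_{C^p}\lesssim\delta$, so $\theta^{h_\omega}\in\Theta^+$.

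If $\omega$ and $\omega'$ differ in one coordinate, Lemma 5 and $p\ge2$ give

$$\mathrm{KL}(P_{h_\omega},P_{h_{\omega'}})\lesssim n(\delta^2\ell^{2p+1}+\delta^4\ell^{4p-2})\lesssim\delta^2. \tag{S14}$$

*Amplification.* Changing coordinate $i$ changes the coefficient by $\pm b_i$, where

$$(z_2-z_1)b_i(t)=h_i(\rho_2t)-h_i(\phi(t)).$$

The right side is a linear combination of values $f_i(W(t))$, where $W$ ranges over words in the maps $y\mapsto\rho_2y$ and $\phi$. The word consisting of $q$ copies of the first map has coefficient $A^{q-1}$. We show that for suitable $q$ and $i$ no other word contributes.

Put $d=-\log\rho_2$. For small $y$ we have $\phi(y)=\rho_1ye^{-\xi(y)}$ with $cy\le\xi(y)\le Cy$. Fix a small $t_0\le\tau$, and let $t\in[t_0/2,t_0]$. The successive points along a word decrease geometrically. So if $W$ contains $\phi$, then

$$\log(W(t)/t)\in d\mathbb Z-\xi_W,\qquad cW(t)\le\xi_W\le Ct_0\le d/2.$$

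Let $y=\rho_2^qt$. Every other word then satisfies $|\log W(t)-\log y|\ge\min\{cW(t),d/2\}$. Hence $|W(t)-y|\ge c_3y^2$ for a constant $c_3>0$.

Take the largest $q$ with $c_3y^2\ge2\ell$, so that $y\asymp\ell^{1/2}$. Choose $i=i(t)$ with $|y-i\ell|\le\ell/2$. Then $f_i(y)=\delta\ell^p$, and every other word lands outside the support of $f_i$. Therefore

$$|b_{i(t)}(t)|\gtrsim\delta\ell^pA^q\gtrsim\delta\ell^{\,p-\log A/(2d)}.$$

*Conclusion.* We use Assouad's averaging argument at each $t\in[t_0/2,t_0]$. Pair each $\omega$ with the vector that differs from it in coordinate $i(t)$. By (S14) and the two-point inequality, any estimator of $\eta(t)$ has mean squared error at least $c\,b_{i(t)}(t)^2$ on average over $\omega$. Integrating over $t$ gives

$$\mathcal R_n\gtrsim\ell^{\,p-\log A/(2d)}.$$

Since $A>1$, the claim follows. ∎

## S5 Proof of Remark 1

Recode the covariates so that all three coefficients are nonnegative. Index the levels by $z\in\{0,1\}^3$, and put

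$$x_z=z^T\eta(0),\qquad\kappa_z=\frac{(-1)^{3-|z|}}{\eta_1(0)\eta_2(0)\eta_3(0)},$$

where $|z|$ is the number of ones in $z$. This contrast annihilates every polynomial in $z$ of degree at most two. Also $\sum_z\kappa_zf(x_z)=\int Gf'''$, where $G$ is the density of $\sum_l\eta_l(0)U_l$ for independent uniform variables $U_l$ on $[0,1]$. Steps 2 and 3 of Lemma 3 therefore apply unchanged.

The value $R_{(1,1,1)}(t)$ exceeds the other seven by a fixed factor, and those seven vertices determine an affine function. This gives Step 1. It also gives Step 4, with the second largest of the $R_z$ in place of $R_{(2)}$.

In Lemma 2, use $\kappa_z$ in place of (S1). Applied to $e^{ix_z}$, for an integer $i\ge1$, it gives $\prod_l(e^{i\eta_l(0)}-1)/\eta_l(0)\ge1$. Lemma 1 and the remaining arguments are unchanged. ∎
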